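# EvoPress Revisited: A Short Convergence Proof via Counting Successes and Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary search is an effective way to divide a compression budget among the layers of a large language model. The EvoPress method of Sieberling, Kuznedelev, Kurtic and Alistarh supports this approach with a guarantee: with $\lambda\in O(n/\log n)$ offspring, it optimizes every linear function on the $n$-bit strings with $k$ zeros in $O(k(n-k)/\lambda)$ expected generations. The existing proof has two phases and combines several drift theorems and tail estimates. We give a short, self-contained proof that counts separately the generations that improve the fitness and those that do not. It needs only conditional expectations and a telescoping sum. It also yields the explicit bound $\frac{\pi^2}{6}\cdot\frac{k(n-k)}{\lambda}+\min(k,n-k)H_n$, where $H_n$ is the $n$-th harmonic number, for every $\lambda$, all real weights and any tie-breaking rule.

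## 1 Introduction

Non-uniform compression asks how strongly each part of a model should be compressed when the total size is fixed. EvoPress (Sieberling et al., 2025) answers this with a $(1+\lambda)$ evolutionary algorithm (EA) whose mutation moves one unit of compression between two parts. The main theorem of that paper treats two compression levels and a linear objective, and shows a speedup linear in $\lambda$ for $\lambda\in O(n/\log n)$.

The case $\lambda=1$ is easy. A search point that is $d$ switches away from an optimum has $d^2$ switches that bring it closer, and each of them is accepted. With more offspring, *such a switch can lose to one that gains more fitness but gets no closer*, as Table 1 shows. Sieberling et al. identify this obstacle, and their longer argument is designed to overcome it.

*Table 1. Selection can discard the offspring closest to the optimum. The weights are $(1,2,3,4,8)$ and the optimum is $00111$.*

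| | String | Fitness | Switches to optimum |
|---|---|---|---|
| Parent | 11010 | 7 | 2 |
| Discarded offspring | 01110 | 9 | **1** |
| Selected offspring | 11001 | **11** | 2 |

**Contribution.** We observe that this interference occurs only in generations that improve the fitness, which we call *successes*. The easy argument therefore still bounds the number of remaining generations, the *failures*. The successes are counted directly: each one moves a zero to a random lighter position, which can happen only $O(\log n)$ times per zero in expectation. Both estimates hold throughout the run and for every $\lambda$, so adding them proves the theorem.

## 2 Related Work

**The EvoPress Analysis.** The only earlier proof of the theorem that we know is in Appendix A of Sieberling et al. (2025). It splits the run when the number of inversions falls to $k(n-k)/\lambda$. The first phase uses a Chernoff bound, a staged exposure of the offspring, a multiplicative drift tail bound for each zero, union bounds and restarts. The second uses a combinatorial lemma on the average spread of inversions and the variable drift theorem. Equal weights are handled by an appeal to stochastic domination.

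We keep two ideas from that proof. From its first phase we take the rank of a zero, together with the observation that selection can only help to lower it. From its second phase we take the event that exactly one offspring improves on the parent. Our new step is to compare this event with the event of a failure, where the original bounds its probability absolutely. This removes the phase threshold. Tracking distance instead of inversions removes the spread lemma, and summing harmonic numbers of the ranks removes all tail estimates.

**Cardinality Constraints.** Friedrich et al. (2017) studied the $(1+1)$-EA on linear functions under such constraints. Neumann et al. (2021) proved an $O(n^2)$ bound for randomized local search, allowing equal weights, by counting the $d^2$ useful switches. The same count appears in the single-offspring analysis of Sieberling et al. Our Lemma A.1 is a version of this known fact.

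**Offspring Populations and Drift.** For standard bit mutation without constraints, Doerr and Künnemann (2015) showed that the $(1+\lambda)$-EA optimizes linear functions in $O(n\log n/\lambda+n)$ expected generations. Bounds consisting of a sequential time divided by $\lambda$, plus a cost per improvement, are familiar from the parallel fitness-level method (Lässig and Sudholt, 2014). That method needs levels ordered by fitness, which the distance levels in Table 1 are not. Harmonic numbers are a classical measure of random descent (see, e.g., Karp et al., 1988), and our final summation is the additive drift argument (He and Yao, 2001). The proof below does not invoke any of these results.

## 3 Method

We use the model of Sieberling et al. (2025, Theorem 3.1), in which fitness evaluations are exact.

**Fitness Environment.** A search point is a string $x\in\{0,1\}^n$ with exactly $k$ zeros. We assume $0<k<n$, since otherwise there is only one search point. The goal is to maximize
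$$f(x)=\sum_{j=1}^n w_jx_j,$$
where the weights are arbitrary real numbers. Let $Z(x)$ and $U(x)$ be the sets of positions of the zeros and the ones of $x$. A *switch* is a pair $(z,u)\in Z(x)\times U(x)$, so there are $N=k(n-k)$ switches. Applying a switch flips both bits and changes the fitness by $w_z-w_u$. The switch is *improving* if $w_z>w_u$.

**Algorithm.** The $(1+\lambda)$-EA with level-switch mutation starts from any search point $x^{(0)}$. In generation $t$, it draws $\lambda$ switches independently and uniformly, and applies each to its own copy of $x^{(t)}$. Then $x^{(t+1)}$ is a fittest individual among these offspring and the parent. Ties may be broken by any rule, deterministic or using its own random coins. In particular, an offspring as fit as its parent may be accepted or rejected.

**Convergence.** Let $T$ be the first $t$ for which $x^{(t)}$ is optimal. Write $H_m=\sum_{j=1}^m 1/j$, with $H_0=0$.

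**Theorem 3.1.** *For every linear $f$, every initialization and every $\lambda\ge1$,*
$$\mathbb E[T]\;\le\;\frac{\pi^2}{6}\cdot\frac{k(n-k)}{\lambda}+\min(k,n-k)\,H_n .$$
*In particular, if $\lambda\in O(n/\log n)$, then $\mathbb E[T]\in O\big(k(n-k)/\lambda\big)$.*

**Discussion.** The second statement is the theorem of Sieberling et al., and Appendix A gives the complete proof. Its order cannot be improved. If the optimum is unique, then at most one switch leads to it from any other search point, so each generation reaches it with probability at most $\lambda/N$. Hence $\mathbb E[T]\ge k(n-k)/\lambda$ from every non-optimal start.

## 4 Conclusion

The EvoPress guarantee follows from two counts: in expectation, there are at most $\frac{\pi^2}{6}k(n-k)/\lambda$ failures and at most $\min(k,n-k)H_n$ successes before an optimum is found. The condition $\lambda\in O(n/\log n)$ serves only to absorb the second count into the first. Like the original theorem, our analysis does not cover noisy evaluations or more than two compression levels.

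## References

Doerr, B. and Künnemann, M. Optimizing linear functions with the $(1+\lambda)$ evolutionary algorithm—different asymptotic runtimes for different instances. *Theoretical Computer Science*, 561:3–23, 2015.

Friedrich, T., Kötzing, T., Lagodzinski, G., Neumann, F., and Schirneck, M. Analysis of the (1+1) EA on subclasses of linear functions under uniform and linear constraints. In *FOGA*, pp. 45–54, 2017.

He, J. and Yao, X. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

Karp, R. M., Upfal, E., and Wigderson, A. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.

Lässig, J. and Sudholt, D. General upper bounds on the runtime of parallel evolutionary algorithms. *Evolutionary Computation*, 22(3):405–437, 2014. arXiv:1206.3522.

Neumann, F., Pourhassan, M., and Witt, C. Improved runtime results for simple randomised search heuristics on linear functions with a uniform constraint. *Algorithmica*, 83(10):3209–3237, 2021. arXiv:2010.10885.

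Sieberling, O., Kuznedelev, D., Kurtic, E., and Alistarh, D. EvoPress: Accurate dynamic model compression via evolutionary search. In *ICML*, 2025. arXiv:2410.14649.

## A Convergence Proof

### A.1 A Warm-Up: Distance to the Optimum

Let $d(x)$ be half the Hamming distance from $x$ to a nearest optimum.

**Lemma A.1.** *(a) At least $d(x)^2$ switches are improving and decrease $d$. (b) No switch $(z,u)$ with $w_z\ge w_u$ increases $d$.*

*Proof.* Let $y$ be an optimum nearest to $x$.

(a) There are $d(x)$ positions $z$ with $x_z=0$, $y_z=1$, and $d(x)$ positions $u$ with $x_u=1$, $y_u=0$. Each such pair $(z,u)$ is a switch that moves $x$ closer to $y$. It is improving, because if $w_z\le w_u$, flipping these two bits in $y$ would give an optimum closer to $x$.

(b) If $y_z=1$ or $y_u=0$, then at least one of the two flips moves $x$ toward $y$, so the distance to $y$ does not grow. Otherwise $(z,u)$ is also a switch of $y$. Applying it to both strings preserves their distance, and it keeps $y$ optimal because $w_z\ge w_u$. ∎

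**Discussion.** For $\lambda=1$, the algorithm therefore spends at most $N/j^2$ expected generations at distance $j$, and at most $\frac{\pi^2}{6}N$ in total. For general $\lambda$, the same sum divided by $\lambda$ will pay for the failures.

### A.2 The Main Argument

Consider one generation, conditioned on the past, with parent $x$ and next search point $x'$. Let $S$ be the event of a success, meaning that at least one of the $\lambda$ switches is improving. Define the *rank* of a position $j$ as the number of strictly lighter positions holding a one:
$$r_x(j)=\big|\{v\in U(x): w_v<w_j\}\big|.$$
We use one potential for failures and one for successes:
$$\Psi(x)=\frac N\lambda\sum_{j=1}^{d(x)}\frac1{j^2},\qquad\qquad \Phi(x)=\sum_{z\in Z(x)}H_{r_x(z)}.$$

**Lemma A.2 (Failures).** *$\Psi$ never increases. If $x$ is not optimal, then $\mathbb E[\Psi(x)-\Psi(x')]\ge 1-\mathbb P[S]$.*

*Proof.* The first claim follows from Lemma A.1(b). Let $d=d(x)\ge1$, and let $q$ be the probability that a uniform switch is not improving, so that $1-\mathbb P[S]=q^\lambda$.

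With probability at least $\lambda\cdot\frac{d^2}{N}\cdot q^{\lambda-1}$, exactly one offspring uses an improving switch and that switch is one of those in Lemma A.1(a). This offspring is then selected, and $\Psi$ drops by at least $N/(\lambda d^2)$. Hence
$$\mathbb E[\Psi(x)-\Psi(x')]\;\ge\;\frac{\lambda d^2}{N}\,q^{\lambda-1}\cdot\frac{N}{\lambda d^2}\;=\;q^{\lambda-1}\;\ge\;q^\lambda.\qquad∎$$

**Lemma A.3 (Successes).** *$\Phi$ never increases, and $\mathbb E[\Phi(x)-\Phi(x')]\ge\mathbb P[S]$.*

*Proof.* Suppose the switch $(z,u)$ is selected, so that $w_z\ge w_u$. In $U(x)$ it replaces $u$ by $z$, which is at least as heavy, so no position's rank increases. In $Z(x)$ it replaces $z$ by $u$. Therefore
$$\Phi(x)-\Phi(x')\;\ge\;H_{r_x(z)}-H_{r_x(u)}\;\ge\;0. \tag{1}$$

Let $S_i$ be the event that offspring $i$ is selected and its switch $(z_i,u_i)$ is improving. Fix all randomness of the generation except $u_i$: the position $z_i$, the other switches and any tie-breaking coins. Then $u_i$ is still uniform on $U(x)$, and $S_i$ occurs exactly when $u_i$ lies in some fixed set $W\subseteq U(x)$.

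If $u\in W$, then every $v\in U(x)$ with $w_v<w_u$ is also in $W$. Indeed, choosing $v$ instead of $u$ makes offspring $i$ strictly fitter, and hence the unique fittest individual.

Suppose $W$ is nonempty, and list its elements as $v_0,\dots,v_{m-1}$ in order of nondecreasing weight. By the preceding paragraph, $r_x(v_a)\le a$. Every element of $W$ is strictly lighter than $z_i$, so $r_x(z_i)\ge m$. Given $S_i$, the position $u_i$ is uniform on $W$, so by (1) the expected drop of $\Phi$ is at least
$$\frac1m\sum_{a=0}^{m-1}(H_m-H_a)\;=\;\frac1m\sum_{j=1}^m j\cdot\frac1j\;=\;1.$$
Here we used that the term $1/j$ occurs in $H_m-H_a$ for exactly $j$ values of $a$.

Averaging over the fixed randomness gives $\mathbb E[(\Phi(x)-\Phi(x'))\mathbf 1_{S_i}]\ge\mathbb P[S_i]$. The events $S_1,\dots,S_\lambda$ partition $S$, and $\Phi$ never increases, so summing over $i$ proves the claim. ∎

**Proof of Theorem 3.1.** Complementing all bits and negating all weights exchanges $k$ and $n-k$ without changing the process. We may thus assume $k\le n-k$.

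Let $V_t=\Psi(x^{(t)})+\Phi(x^{(t)})\ge0$. By Lemmas A.2 and A.3, $V_t$ never increases, and its conditional expected drop is at least $(1-\mathbb P[S])+\mathbb P[S]=1$ whenever $t<T$. Hence $\mathbb P[T>t]\le\mathbb E[V_t]-\mathbb E[V_{t+1}]$. Summing over $t\ge0$ gives
$$\mathbb E[T]\;\le\;\mathbb E[V_0]\;\le\;\frac{\pi^2}{6}\cdot\frac N\lambda+kH_n ,$$
which is the first statement. Since $n-k\ge n/2$, we have $k\le 2N/n$, and so
$$\mathbb E[T]\;\le\;\left(\frac{\pi^2}{6}+\frac{2\lambda H_n}{n}\right)\frac{k(n-k)}{\lambda}.$$
As $H_n\le1+\ln n$, the factor in parentheses is bounded when $\lambda\in O(n/\log n)$. ∎
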